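# Tight Bounds on Minimal Sets of $t$-Spanning Motion Primitives for Euclidean Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a $t$-spanning set of motion primitives can be on an obstacle-free lattice with Euclidean costs, in every fixed dimension $d\ge2$, as $t=1+\varepsilon$ tends to one. On $\mathbb Z^d$, we prove a lower bound on the number of primitives exceeding any given length. We then construct one control set that meets these bounds simultaneously, up to constant factors in number and length. This set has size $\Theta(\varepsilon^{-(d-1)/2})$ and total length $\Theta(\varepsilon^{-(d^2-1)/(2d)})$. As a consequence, the lightest $(1+\varepsilon)$-spanner of the $k\times k$ grid has weight $\Theta(\varepsilon^{-3/4}k^2)$ for $k\ge\varepsilon^{-1/4}$. This settles a problem of Tóth, and we obtain the tight bound in every higher dimension as well. Finally, for every fixed lattice in $\mathbb R^d$, the minimum number of primitives is $(\kappa_d+o(1))\varepsilon^{-(d-1)/2}$, where $\kappa_d$ does not depend on the lattice.

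## I. Introduction

A lattice planner searches a graph whose edges are copies of a fixed set of motion primitives. The number of primitives is the branching factor of the search, and on a grid their total length is a natural measure of the collision checking done at each expansion. The set $t$-spans the lattice if it reaches every vertex at no more than $t$ times the optimal cost.

Botros and Smith [1] study the minimum $t$-spanning control set (MTSCS) problem of Pivtoraiko and Kelly [2]. They solve it by a mixed integer linear program (MILP), which is extended in [3]. Their last experiment computes neighborhoods of the square grid for three values of $t$ near one, adding to those tabulated in [4]. Their conclusion raises the question of which lattice a planner should use. The MILP treats one instance at a time, so it does not reveal how the optimum grows with the accuracy or changes with the lattice.

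Related questions arise in two other fields. In image processing, optimal errors have been determined for full square neighborhoods in the plane [5]. In computational geometry, general point sets in $\mathbb R^d$ need $\Theta(\varepsilon^{-(d-1)})$ spanner edges per point in the worst case [6]. The closest work is that of Tóth [7], who shows that the lightest $(1+\varepsilon)$-spanner of a large square grid has weight per point between $\Omega(\varepsilon^{-3/4})$ and $O(\varepsilon^{-1}\log\varepsilon^{-1})$. He leaves open both this gap and the higher-dimensional case. There, his bound for arbitrary point sets in a cube gives $O(\varepsilon^{-(d^2-1)/d})$ per grid point.

The classical argument of covering the sphere by caps shows that $\Omega(\varepsilon^{-(d-1)/2})$ primitives are necessary. Covering all directions is not sufficient, because paths must end exactly at their goals. For example, splitting $(n,1)$ into $(n-1,1)$ and $(1,0)$ gives the ratio
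$$\frac{\sqrt{(n-1)^2+1}+1}{\sqrt{n^2+1}}\approx 1+\frac1{2n^3}.$$
As noted in [7], the vector $(n,1)$ is unavoidable up to $n$ of order $\varepsilon^{-1/3}$, well beyond the typical length $\varepsilon^{-1/4}$. In higher dimensions this effect occurs near every rational hyperplane with a short normal.

This paper makes three contributions. First, we account for these hyperplanes and find the optimal distribution of primitive lengths on $\mathbb Z^d$ (Theorem II.4). Second, we deduce tight bounds for finite cubic grids, which answers both questions of Tóth (Theorem V.2). Third, we show that the size of a MTSCS has an exact leading term, common to all Euclidean lattices of the same dimension (Theorem V.3).

Several ingredients are borrowed. Choosing one short vector in each narrow cone goes back to Yao [8]. Cones of aperture $\sqrt\varepsilon$ that are refined only where needed, and the empty ellipse test for unavoidable edges, appear in [7]. Our tail estimate for the cone vectors is a version of the estimate for smallest denominators in Marklof [9]. The rescaling in Section V-B is standard in that literature.

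## II. Background and Problem Statement

Throughout, $d\ge 2$ is fixed, $t=1+\varepsilon$, and $\varepsilon>0$ is smaller than a constant depending on $d$. The constants in $O$, $\lesssim$ and $\asymp$ depend only on $d$ unless stated otherwise. We write $|v|$ for Euclidean length and $\hat v=v/|v|$. An integer vector is *coprime* if its entries have no common factor.

### A. Preliminaries in the Geometry of Numbers

For a lattice $\Gamma$ of rank at most $d$, the dual $\Gamma^*$ consists of the vectors in the span of $\Gamma$ that have integer inner product with all of $\Gamma$. We use the following classical facts (see [10]).

- $\Gamma$ has a basis with $\prod|b_i|\lesssim\det\Gamma$ (Hermite's inequality).
- For a rational subspace $W$, the lattices $\mathbb Z^d\cap W$ and $\mathbb Z^d\cap W^\perp$ have equal determinants.
- For nonzero $v\in\mathbb Z^d$, let $\pi_v$ be the orthogonal projection onto $v^\perp$. Then $\pi_v(\mathbb Z^d)$ is the dual of $\mathbb Z^d\cap v^\perp$.

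The next lemma is also standard. Part (a) is a form of Khinchin's transference principle.

**Lemma II.1.** *Let $\Gamma$ have rank $j$, and let $r>0$.*

*(a) If $x\in\operatorname{span}\Gamma$ has distance at least $r$ from $\Gamma$, then some $m\in\Gamma^*$ has $m\cdot x\notin\mathbb Z$ and $|m|\lesssim1/r$.*

*(b) If all nonzero vectors of $\Gamma^*$ have length at least $1/r$, then $\Gamma$ has a basis with lengths $O(r)$. In particular, its covering radius is $O(r)$.*

*(c) If $\Gamma\subseteq\mathbb Z^d$, then $\Gamma$ has a basis with lengths $O(\det\Gamma)$.*

*(d) If $\Gamma$ has a basis with lengths $O(r)$, then a translate of $\Gamma$ has $O(r^j/\det\Gamma)$ points in any ball of radius $O(r)$.*

*Proof.* Take Hermite's basis. Its dual basis satisfies $|b_i^*|\le\prod_{l\ne i}|b_l|/\det\Gamma\lesssim1/|b_i|$, which gives (b). Rounding the coefficients of $x=\sum(b_i^*\cdot x)b_i$ shows that some nonintegral coefficient belongs to a vector with $|b_i|\ge2r/d$, which gives (a). Part (c) follows from $|b_i|\ge1$. Part (d) follows by attaching a fundamental parallelepiped to each point and comparing volumes. ∎

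### B. Euclidean State Lattices

Let $L\subset\mathbb R^d$ be a full-rank lattice. The robot is a point that moves along segments, and cost is length. The workspace is $\mathbb R^d$, except in Section V-A.

**Definition II.2** ($t$-reachability [1])**.** A *$t$-path* to $v$ in $E\subseteq L\setminus\{0\}$ is a sequence of steps $u_i\in E$ with $\sum u_i=v$ and $\sum|u_i|\le t|v|$. If one exists, $v$ is *$t$-reachable* from $E$. The set $E$ *$t$-spans* $L$ if every $v\in L$ is $t$-reachable.

For any path to $v\neq0$,
$$\sum|u_i|-|v|=\tfrac12\sum|u_i|\,|\hat u_i-\hat v|^2. \tag{1}$$
Any sum $z$ of some of the steps of a $t$-path lies in the ellipsoid $|z|+|v-z|\le t|v|$. Hence
$$z=\tau v+h,\qquad h\perp v,\qquad -\tfrac\varepsilon2\le\tau\le1+\tfrac\varepsilon2,\qquad |h|\le\sqrt\varepsilon\,|v|. \tag{2}$$
Let $\operatorname{box}(v)$ be the axis-parallel box with opposite corners $0$ and $v$.

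### C. The Length Profile of a Control Set

**Problem II.3.** Let $N_E(R)$ be the number of $u\in E$ with $|u|\ge R$. How small can the function $N_E$ be when $E$ $t$-spans $\mathbb Z^d$?

The answer involves two lengths,
$$R_0=\varepsilon^{-(d-1)/(2d)},\qquad R_1=\varepsilon^{-1/2},$$
and the functions
$$\Phi(R)=\frac{R_0^{2d}}{R^{d}},\qquad \lambda(R)=\log\Big(2+\min\Big\{\frac R{R_0},\frac{R_1}R\Big\}\Big).$$
Set $P(R)=R_0^d$ for $R<R_0$, and $P(R)=\Phi(R)\lambda(R)$ for $R\ge R_0$.

**Theorem II.4.** *There are constants $c,C>0$, depending only on $d$, such that the following hold for $0<\varepsilon\le c$.*

*(a) Every $E$ that $t$-spans $\mathbb Z^d$ has $N_E(R)\ge cP(R)$ for all $0<R\le cR_1$.*

*(b) Some $E$ that $t$-spans $\mathbb Z^d$ has $N_E(R)\le CP(R)$ for all $R>0$, and no primitive longer than $CR_1$. Moreover, every $v$ has a $t$-path in $E$ whose steps and vertices lie in $\operatorname{box}(v)$.*

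For $p>0$ we have $\sum_{u\in E}|u|^p=\int_0^\infty pR^{p-1}N_E(R)\,dR$. Integrating the theorem gives the following.

**Corollary II.5.** *For fixed $p\ge0$, the minimum of $\sum_{u\in E}|u|^p$ over sets that $t$-span $\mathbb Z^d$ has order*
$$\begin{cases}\varepsilon^{-(d-1)(d+p)/(2d)},&p<d,\\ \varepsilon^{-(d-1)}\log^2(1/\varepsilon),&p=d,\\ \varepsilon^{-(d-2+p)/2},&p>d,\end{cases}$$
*with constants depending on $d$ and $p$. A single set attains all these orders.*

The cases $p=0$ and $p=1$ are the size and the total length. We prove part (a) of the theorem in Section III and part (b) in Section IV.

## III. A Lower Bound for Every Control Set

Fix a scale $R\ge R_0$. Write $M=R_1/R$ and $\Phi=\Phi(R)$, and define $\mu_0$ by $(R\mu_0)^{d-1}=\Phi$. Direct calculation gives
$$\Phi=R^{d-2}M^{2(d-1)},\qquad M^{d-1}\le R_0\le R,\qquad M/\mu_0=(R/R_0)^{d/(d-1)}. \tag{3}$$
Both halves of Theorem II.4 rest on counting the vertices that lie just off a rational hyperplane.

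**Definition III.1** (Pairs)**.** Fix a constant $A\ge2$ and a power of two $\mu$ with $1\le\mu\le AM$. A *pair* consists of a coprime vector $m$ and a vector $v\in\mathbb Z^d$ with
$$\mu\le|m|<2\mu,\qquad R\le|v|<2R,\qquad 1\le m\cdot v\le A.$$
It is *degenerate* if some nonzero integer vector $m'\perp v$ has $|m'|\le\nu:=AM^2/\mu$.

**Lemma III.2.** *There are $O((R\mu)^{d-1})$ pairs and $O(\Phi)$ degenerate pairs, with constants depending on $d$ and $A$.*

*Proof.* The lattice $\mathbb Z^d\cap m^\perp$ has determinant $|m|\lesssim R$. By Lemma II.1(c) and (d), each of the $O(\mu^d)$ vectors $m$ lies in $O(R^{d-1}/\mu)$ pairs. This is the first bound.

Suppose $d=2$ and a degenerate pair exists. The greatest common divisor of the entries of $v$ divides $m\cdot v$, so $|m'|\ge R/A$. Thus $R\mu\le A^2M^2=A^2\Phi$, and the first bound suffices.

Now let $d\ge3$. We may take $m'$ coprime. It is independent of $m$, since $m'\cdot v=0\ne m\cdot v$. Extend $m'$ to a basis $m',m''$ of $\mathbb Z^d\cap\operatorname{span}(m,m')$, and write $m=am'+gm''$. Then $g$ divides $m\cdot v$, so $1\le|g|\le A$.

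Let $\Delta$ be the area of the parallelogram spanned by $m$ and $m'$. The integer vectors orthogonal to both form a lattice of determinant $\Delta/|g|$, and $\Delta\le2AM^2\lesssim R$ by (3). Hence each choice of $(m,m')$ admits $O(R^{d-2}/\Delta)$ vectors $v$.

Fix $m$, and let $x$ be the distance from $m'$ to the line $\mathbb Rm$. Then $\Delta=|m|x\ge1$. For $X\ge1$, there are $O(\nu X^{d-1})$ choices of $m'$ with $x\le X$. Treating $x\le1$ separately and summing over dyadic $X\lesssim\nu$ gives
$$\sum_{m'}\frac1\Delta\lesssim\nu+\frac{\nu^{d-1}}\mu\lesssim\frac{\nu^{d-1}}\mu.$$
The last step uses $\nu\gtrsim\mu\ge1$ and $d\ge3$. Summing over $m$ gives $O(R^{d-2}(\mu\nu)^{d-1})=O(\Phi)$. ∎

*Proof of Theorem II.4(a).* Let $C_0$ be a large constant. We show that
$$N_E(3R/4)\gtrsim\Phi(R)\lambda(R)\qquad\text{for } C_0R_0\le R\le R_1/C_0. \tag{4}$$
Applying (4) at the scale $\max\{2R,C_0R_0\}$ then proves (a).

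Take $A=2$ and $\mu\le M/16$. There are $\gtrsim\mu^d$ coprime vectors with $\mu\le|m|<2\mu$. For each, the integer solutions of $m\cdot v=1$ form a translate of $\mathbb Z^d\cap m^\perp$, in a hyperplane within distance one of the origin. This lattice has a basis with lengths $O(\mu)=O(R/C_0)$. Comparing volumes, $\gtrsim R^{d-1}/\mu$ solutions have $R\le|v|<2R$.

Call a pair *good* if it is nondegenerate and $m\cdot v=1$. By Lemma III.2, there is a constant $C_1$, independent of $C_0$, such that each power of two with
$$\max\{1,C_1\mu_0\}\le\mu\le M/16 \tag{5}$$
has $\gtrsim(R\mu)^{d-1}$ good pairs. By (3), there are $\gtrsim\lambda(R)$ such values of $\mu$ once $C_0$ is large.

**Each good pair requires a nearby primitive.** Take a $t$-path to $v$. Some step $u\in E$ has $m\cdot u\ge1$, and we assign it to the pair. Write $w=v-u=\tau v+h$ as in (2). Then $|h|\le2/M$, so $|m\cdot h|\le1/4$. The integer $m\cdot w=\tau+m\cdot h$ lies in $[-3/4,0]$, so it is zero. Therefore
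$$m\cdot u=1,\qquad|\tau|\le2\mu|h|\le\tfrac14,\qquad|u|\ge(1-\tau)|v|\ge\tfrac34R.$$
Also $|w|\le t|v|-|u|\le(\tau+\varepsilon)|v|$. With $r=\mu/M^2$, this yields
$$|h|^2\le(2\tau\varepsilon+\varepsilon^2)|v|^2\le16r|h|+4r^2.$$
Thus $|h|\le18r$, and the angle between $u$ and $v$ is $O(r/R)$.

**The primitive determines $m$.** Suppose $u$ is also assigned to a good pair $(\tilde m,\tilde v)$, for any value of $\mu$ in (5). Then $m'=m-\tilde m$ is orthogonal to $u=(1-\tau)v-h$, and $|m'|\le M/4$. It follows that
$$|m'\cdot v|\le\tfrac43|m'||h|\le\tfrac23.$$
So $m'\perp v$, and nondegeneracy forces $m'=0$.

**The primitive serves few vertices.** Any such $\tilde v$ makes an angle $O(r/R)$ with $v$, so $|\pi_v\tilde v|\lesssim r$. The map $\pi_v$ is injective on the hyperplane $m\cdot x=1$. Since $v$ is coprime, $\pi_v(\mathbb Z^d)$ has determinant $1/|v|$. By nondegeneracy, its nonzero dual vectors are longer than $2/r$. Lemma II.1(b) and (d) leave $O(r^{d-1}R)$ choices for $\tilde v$.

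Each $\mu$ in (5) therefore requires $\gtrsim(R\mu)^{d-1}/(r^{d-1}R)=\Phi$ primitives, and different values of $\mu$ require disjoint sets of primitives. This proves (4). ∎

## IV. Constructing a Matching Control Set

### A. Properties of Spanning Control Sets

**Definition IV.1** (First step)**.** A nonzero integer vector $u\in\operatorname{box}(v)$ is a *first step* for $v$ if $|u|+t|v-u|\le t|v|$.

In that case $|v-u|<|v|$, and both $\operatorname{box}(v-u)$ and $u+\operatorname{box}(v-u)$ lie in $\operatorname{box}(v)$. By induction on $|v|^2$, a set containing a first step for every nonzero $v$ has the paths required in Theorem II.4(b).

**Lemma IV.2.** *Let $u,v\in\mathbb Z^d$ with $v\neq0$, and let $u=\tau v+e$ with $0<\tau<1$. If*
$$\|e\|_\infty<1\quad\text{and}\quad|e|\le\tfrac12\tau|v|\sqrt{\varepsilon(1-\tau)},$$
*then $u$ is a first step for $v$.*

*Proof.* The first condition and integrality give $u\in\operatorname{box}(v)$. The second gives $|u|\ge\tau|v|/2$. Apply the inequality $|a+b|\le|a|+\hat a\cdot b+|b|^2/(2|a|)$ to $\tau v+e$ and to $(1-\tau)v-e$. The linear terms cancel, leaving
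$$|u|+|v-u|-|v|\le\frac{|e|^2}{2\tau(1-\tau)|v|}\le\frac{\varepsilon|u|}4.$$
Multiply by $t\le2$ and subtract $\varepsilon|u|$ from both sides. ∎

### B. High-Level Description of the Construction

The control set has four parts.

- **Short primitives** are all nonzero vectors of length below $R_0$.
- **Cone primitives**, one for each cone of aperture about $\sqrt\varepsilon$, serve all sufficiently distant vertices of their cones. Every vertex left over will belong to a pair.
- **Degenerate primitives** are the vertices of degenerate pairs.
- **Layer primitives** serve the remaining vertices. Each lies in the same hyperplane $m\cdot x=j$ as the vertices it serves, slightly closer to the origin.

Short and degenerate primitives are first steps for themselves.

### C. The Construction

**Cone primitives.** Let $\rho=\sqrt\varepsilon/(9\sqrt d)$, and let $\mathcal N$ be a maximal $\rho$-separated set of unit vectors. Then $|\mathcal N|\lesssim R_0^d$. For $\theta\in\mathcal N$, let $s_\theta$ be the least $s>0$ for which some $u\in\mathbb Z^d$ satisfies
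$$\|u-s\theta\|_\infty\le2\rho s.$$
Any such $u$ has $\frac79s\le|u|\le\frac{11}9s$, so $s$ is bounded away from zero. By rounding, $s=1/(4\rho)$ is feasible. Thus the minimum exists and $s_\theta\le1/(4\rho)$. Add a corresponding vector $u_\theta$ to $E$.

For each nonzero $v$, choose $\theta\in\mathcal N$ with $|\hat v-\theta|\le\rho$. Suppose $|v|\ge2s_\theta$. Then $e=u_\theta-s_\theta\hat v$ has $\|e\|_\infty\le3\rho s_\theta\le3/4$ and $|e|\le\sqrt\varepsilon s_\theta/3$. Lemma IV.2 applies with $\tau=s_\theta/|v|\le1/2$, so $u_\theta$ is a first step for $v$.

It remains to serve the vertices with $R_0\le|v|<2s_\theta$, which we call *residual*. They have length $O(R_1)$.

**Lemma IV.3.** *Let $\omega$ be a unit vector with $|\omega-\theta|\le\rho$, and let $0<\ell<2s_\theta$. Then some coprime $m$ has $0<m\cdot\omega\lesssim1/\ell$ and $|m|\lesssim R_1/\ell$.*

*Proof.* Let $S$ be the symmetric linear map that scales by $\ell/8$ along $\omega$ and by $\rho\ell/8$ on $\omega^\perp$. Consider the ellipsoid $\{\ell\omega/4+Sx:|x|\le1\}$. Its points have the form $s\omega+h$ with $\ell/8\le s<s_\theta$ and $|h|\le\rho s$. Such a point is within $2\rho s$ of $s\theta$, so it is not integral.

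Apply Lemma II.1(a) to $S^{-1}\mathbb Z^d$, whose dual is $S\mathbb Z^d$. We obtain $m\in\mathbb Z^d$ with $|Sm|\lesssim1$ and $m\cdot\ell\omega/4\notin\mathbb Z$. In particular, $m\cdot\omega\ne0$. Remove any common factor from $m$, and change its sign if needed. ∎

The lemma also bounds the number of long cone primitives. If $|u_\theta|\ge R$, apply it with $\omega=\theta$ and $\ell=R$. Then $\theta$ lies in a band $|\hat m\cdot\theta|\lesssim1/(R|m|)$ for some integer vector with $0<|m|\lesssim R_1/R$. Since $1/(R|m|)\gtrsim\rho$, this band contains $O(R_1^{d-1}/(R|m|))$ points of $\mathcal N$. Summing over $m$,
$$\#\{\theta:|u_\theta|\ge R\}\lesssim \frac{R_1^{d-1}}{R}\Big(\frac{R_1}R\Big)^{d-1}=\Phi(R). \tag{6}$$

**Degenerate primitives.** Consider the scales $R=2^iR_0$, $i\ge0$, at which residual vertices with $R\le|v|<2R$ exist. For such a vertex, Lemma IV.3 with $\omega=\hat v$ and $\ell=|v|$ gives a coprime $m$ with
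$$|m|\le A_1M,\qquad1\le m\cdot v\le A_1, \tag{7}$$
where $A_1\ge2$ depends only on $d$. For each power of two $\mu\in[1,A_1M]$, put
$$r=\frac{\mu}{1600A_1^2M^2},\qquad\text{so that}\qquad r\mu\le\frac1{1600}.$$
By Lemma II.1(b), we can fix $A\ge A_1$ in Definition III.1, depending only on $d$, so that $\pi_v(\mathbb Z^d)$ has covering radius at most $r/A_1$ for every nondegenerate pair $(m,v)$. Add the vertex of every degenerate pair to $E$. By Lemma III.2, this costs $O(\Phi)$ primitives for each $(R,\mu)$.

**Layer primitives.** Fix $R$, $\mu$, $m$ and $j\in\{1,\dots,\lfloor A_1\rfloor\}$. Let $V$ be the set of $v$ such that $(m,v)$ is a nondegenerate pair and $m\cdot v=j$. Choose a maximal subset $V_0\subseteq V$ whose directions are $(r/R)$-separated. These directions lie in a band of width $O(1/(R\mu))$, and $r/R\le1/(R\mu)$. Hence
$$|V_0|\lesssim\frac{(R/r)^{d-1}}{R\mu}\lesssim\frac\Phi{\mu^{d}}. \tag{8}$$
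For each $v_0\in V_0$, add to $E$ the vector given by the next lemma.

**Lemma IV.4.** *For each $v_0\in V$, there is one vector $u$ that is a first step for every $v\in V$ with $|\hat v-\hat v_0|\le r/R$.*

*Proof.* Write $\pi=\pi_{v_0}$. Since $|m\cdot\hat v_0|\le A_1/R_0\le1/2$, we have $|\pi m|\ge|m|/2$. The lattice $j\pi(\mathbb Z^d)$ has covering radius at most $r$. Choose $z\in\mathbb Z^d$ so that $h=j\pi z$ is within $r$ of $7r\,\pi m/|\pi m|$. Then
$$|h|\le8r,\qquad m\cdot h\ge6r|\pi m|\ge3r|m|.$$
Define the integer vector
$$u=v_0+jz-(m\cdot z)v_0.$$
It satisfies $m\cdot u=j$ and $\pi u=h$. Thus $u=\tau_0v_0+h$, where $\tau_0=1-m\cdot h/j\in(0,1)$.

For $v$ as in the statement, write $u=\tau v+e$ with
$$\tau=\tau_0|v_0|/|v|,\qquad e=h+\tau_0|v_0|(\hat v_0-\hat v).$$
The second term of $e$ has length at most $2r$. So $|e|\le10r<1$ and $m\cdot e\ge r\mu$. From $m\cdot u=m\cdot v=j$ we get $1-\tau=m\cdot e/j$, and therefore
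$$r\mu/A_1\le1-\tau\le20r\mu<\tfrac12.$$
Consequently
$$\tfrac12\tau|v|\sqrt{\varepsilon(1-\tau)}\ge\frac1{4M}\sqrt{\frac{r\mu}{A_1}}=10r\sqrt{A_1}\ge|e|,$$
and Lemma IV.2 applies. ∎

*Proof of Theorem II.4(b).* By (7), every residual vertex is a degenerate primitive or is served by a layer primitive. So every nonzero vertex has a first step in $E$.

Fix $(R,\mu)$. Summing (8) over the $O(\mu^d)$ choices of $(m,j)$ gives $O(\Phi)$ layer primitives. Each degenerate or layer primitive comes from its own pair. By Lemma III.2, their total number is therefore $O(\min\{(R\mu)^{d-1},\Phi\})$.

The terms with $\mu<\mu_0$ form a geometric series with sum $O(\Phi)$. By (3), there are $O(\lambda(R))$ other values of $\mu$. Scale $R$ thus contributes $O(\Phi(R)\lambda(R))$ primitives. Each lies in $\operatorname{box}(v)$ for some $|v|<2R$, so it is shorter than $2R$.

Finally, $\Phi(2^iR)=2^{-id}\Phi(R)$ and $\lambda(2^iR)\le\lambda(R)+|i|$. For $R\ge R_0$, summing over the scales above $R/2$ and adding (6) gives $N_E(R)\lesssim P(R)$. Summing over all scales and adding the short and cone primitives gives $|E|\lesssim R_0^d$. All primitives have length $O(R_1)$. ∎

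## V. Results for Finite Grids and Other Lattices

### A. Motion Primitives and Spanners on Finite Grids

A graph spanner need not be translation invariant, so its lower bound requires edges that cannot be avoided. Call $v\in\mathbb Z^d$ *forced* if its only $t$-path with nonzero integer steps is the single step $v$. The next lemma extends the count in [7, Lemma 5] to every dimension.

**Lemma V.1.** *For some constant $c>0$ and all $1\le R\le cR_0$, there are $\gtrsim R^d$ forced vectors of length at most $R$.*

*Proof.* There are $\gtrsim R^d$ coprime vectors with $|v|\le R$. If such a $v$ is not forced, some $t$-path visits a point $z\notin\{0,v\}$. By (2) and coprimality, $z$ is not on the line $\mathbb Rv$. Also by (2), $|z|\le2R$, and the plane $W=\operatorname{span}(v,z)$ has
$$D_W:=\det(\mathbb Z^d\cap W)\le\sqrt\varepsilon R^2.$$
This planar lattice contains two independent vectors of length at most $2R$, so it has a basis of such vectors. It therefore has $O(R^2/D_W)$ points of length at most $R$.

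By a theorem of Schmidt [11], the number of rational planes with $D_W\le H$ is $O(H^d)$. (This is trivial for $d=2$.) Dyadic summation bounds the number of unforced coprime vectors by
$$O\big(R^2(\sqrt\varepsilon R^2)^{d-1}\big)=O\big(R^d(R/R_0)^d\big).$$
For small $c$, this is at most half of the coprime vectors. ∎

**Theorem V.2.** *Let $k\ge1$ be an integer and $K=\min\{k,\varepsilon^{-(d-1)/(2d)}\}$.*

*(a) For the lattice $\mathbb Z^d\cap[-k,k]^d$ with workspace $[-k,k]^d$, a MTSCS has size $\asymp K^d$. The least total length of a $t$-spanning control set is $\asymp K^{d+1}$.*

*(b) Among Euclidean $t$-spanners with vertex set $\{0,\dots,k\}^d$, the least number of edges is $\asymp k^dK^d$, and the least weight is $\asymp k^dK^{d+1}$.*

*Proof.* If $k\le R_0$, the upper bounds follow by taking all primitives or all edges. Otherwise take $E$ from Theorem II.4(b), which has size $O(R_0^d)$ and total length $O(R_0^{d+1})$. For (a), restrict $E$ to the cube. For (b), join two grid points when their difference lies in $\pm E$. The box property keeps the required paths inside the grid.

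The lower bounds are trivial for bounded $K$. Otherwise apply Lemma V.1 with $R=cK$, where we may assume $c\le1/2$. It gives $\gtrsim K^d$ forced vectors. Being distinct integer vectors, they have total length $\gtrsim K^{d+1}$. Each belongs to every $t$-spanning control set. Each also has at least $(k/2)^d$ translates in the grid, all of which are edges of every $t$-spanner. ∎

For $d=2$ and $k\ge\varepsilon^{-1/4}$, the weight in (b) is $\Theta(\varepsilon^{-3/4}k^2)$, so Tóth's lower bound is tight. On cubic grids, the forced edges also carry a constant fraction of the optimal weight, a comparison raised in [7, Remark 7].

### B. Comparison Between Lattices

Let $n^*(L,\varepsilon)$ be the least size of a set that $(1+\varepsilon)$-spans $L$.

**Theorem V.3.** *For every $d\ge2$ there is $\kappa_d\in(0,\infty)$ such that every full-rank lattice $L\subset\mathbb R^d$ satisfies*
$$\lim_{\varepsilon\to0}\varepsilon^{(d-1)/2}\,n^*(L,\varepsilon)=\kappa_d.$$

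Write points as $(y,s)\in\mathbb R^{d-1}\times\mathbb R$, and define the volume-preserving map
$$D_\varepsilon(y,s)=\Big(\frac y{\sqrt\varepsilon R_0},\frac s{R_0}\Big).$$
Let $\Gamma$ be a random lattice of determinant one, drawn from the $\mathrm{SL}_d(\mathbb R)$-invariant probability measure. We use two published results.

- **Equidistribution** ([12, Theorem 1.2], for the symmetric subgroup $\mathrm{SO}(d)$). If $\det L=1$ and $Q$ is a uniform rotation, then $D_\varepsilon QL$ converges in distribution to $\Gamma$ as $\varepsilon\to0$.
- **Siegel's formula** [13]. The expected number of nonzero points of $\Gamma$ in a Borel set equals its volume.

The proof copies a good control set for one lattice onto another, one cap of directions at a time.

*Proof.* An invertible linear map distorts lengths, and distances between directions, by bounded factors. By (1), it takes $(1+\varepsilon)$-spanning sets to $(1+O(\varepsilon))$-spanning sets. The counting bounds of Theorem II.4 therefore hold for every lattice, with constants depending on the lattice. In particular, $\varepsilon^{(d-1)/2}n^*(L,\varepsilon)$ stays bounded away from zero and infinity.

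Take two lattices $L$ and $L'$, both scaled to determinant one. Let $\kappa$ be the lower limit for $L$, attained along $\varepsilon_i\to0$ by sets $E_i$. Let $\varepsilon_i'\to0$ be arbitrary, and fix $0<\eta<1$. We will show that
$$\limsup_i\,(\varepsilon_i')^{(d-1)/2}\,n^*\big(L',(1+3\eta)\varepsilon_i'\big)\le\kappa. \tag{9}$$
Letting $\eta\to0$, the upper limit for any lattice is then at most the lower limit for any lattice, which proves the theorem.

We drop the index from $\varepsilon_i,\varepsilon_i'$ and from the corresponding lengths $R_0,R_0'$. Fix $T\ge2$ and $H>2T$, and put $t'=1+(1+\eta)\varepsilon'$. Call $u\in L'$ *small* if $|u|\le R_0'/T$. By (1), if $u$ is a step of a $t'$-path to $v$, where $|v|\le TR_0'$ and $u$ is not small, then
$$|\hat u-\hat v|\le2T\sqrt{\varepsilon'}. \tag{10}$$

For a unit vector $\theta$, let
$$X_i(\theta)=\{v\in L':0<|v|\le TR_0',\ |\hat v-\theta|\le H\sqrt{\varepsilon'}\}.$$
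Let $F_i(\theta)\subset L'$ be a smallest set that, together with the small vectors, makes all of $X_i(\theta)$ $t'$-reachable. Clearly $|F_i(\theta)|\le|X_i(\theta)|$. Define $\sigma>0$ so that a cap of chordal radius $x$ has normalized measure $(\sigma+o(1))x^{d-1}$ as $x\to0$.

**Copying one cap.** We claim that, for uniform $\theta$,
$$\limsup_i\mathbb E|F_i(\theta)|\le\kappa\sigma(H+2T+1)^{d-1}. \tag{11}$$

By equidistribution and Skorokhod's representation theorem, we can couple uniform rotations $Q_i,Q_i'$ so that $D_\varepsilon Q_iL$ and $D_{\varepsilon'}Q_i'L'$ converge almost surely to the same $\Gamma$. Write these lattices as $g_i\Gamma$ and $g_i'\Gamma$, with $g_i,g_i'\to I$. This gives group isomorphisms
$$\Psi_i=Q_i^{-1}D_\varepsilon^{-1}g_i:\Gamma\to L,\qquad\Psi_i'=(Q_i')^{-1}D_{\varepsilon'}^{-1}g_i':\Gamma\to L'.$$
Put $\theta_i=Q_i^{-1}e_d$ and $\theta_i'=(Q_i')^{-1}e_d$, where $e_d=(0,1)$. Both are uniform on the sphere.

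By Siegel's formula, almost surely no nonzero point of $\Gamma$ has $s=0$. Fix such an outcome. For each fixed nonzero $\gamma=(y,s)\in\Gamma$,
$$\frac{|\Psi_i\gamma|}{R_0}\to|s|,\qquad Q_i\widehat{\Psi_i\gamma}=\operatorname{sign}(s)\Big(\sqrt\varepsilon\,\frac ys,\,1\Big)+o(\sqrt\varepsilon), \tag{12}$$
and the same holds with primes.

Every target in $X_i(\theta_i')$ equals $\Psi_i'\gamma$, where $\gamma$ lies in a bounded, hence finite, subset of $\Gamma$ independent of $i$. For large $i$, this $\gamma$ has $s>0$. Take a $(1+\varepsilon)$-path in $E_i$ to $\Psi_i\gamma$. By (2), its steps $\Psi_i\gamma_l$ also come from a fixed finite subset of $\Gamma$. By (12), the number of steps is bounded. By (1) and (12), for large $i$ every $\gamma_l=(y_l,s_l)$ has $s_l>0$.

Only finitely many decompositions $\gamma=\sum\gamma_l$ can therefore occur. For each of them, (1) and (12) give
$$\frac{\sum_l|\Psi_i\gamma_l|-|\Psi_i\gamma|}{\varepsilon|\Psi_i\gamma|}\longrightarrow\sum_l\frac{s_l}{2s}\Big|\frac{y_l}{s_l}-\frac ys\Big|^2,$$
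and the primed expression has the same limit. Thus, for large $i$, the copied steps $\Psi_i'\gamma_l$ form a $t'$-path to the target.

By (10) and (12), each copied step that is not small comes from a primitive of $E_i$ whose direction is within $(H+2T+1)\sqrt\varepsilon$ of $\theta_i$. Let $Y_i$ count all primitives of $E_i$ with such directions. Almost surely, $|F_i(\theta_i')|\le Y_i$ for all large $i$. Moreover, $\mathbb EY_i$ tends to the right side of (11).

To take expectations, we check uniform integrability. Let $\mathcal C=\{(y,s):0<s\le T,\ |y|\le Hs\}$. By Siegel's formula, almost surely no nonzero point of $\Gamma$ lies on its boundary, so $|X_i(\theta_i')|\to|\Gamma\cap\mathcal C|$ almost surely. Counting the points of $L'$ in a ball and multiplying by the measure of the cap gives
$$\mathbb E|X_i(\theta_i')|\to\operatorname{vol}\mathcal C=\mathbb E|\Gamma\cap\mathcal C|.$$
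By Scheffé's lemma, the variables $|X_i(\theta_i')|$ are uniformly integrable, and hence so are the $|F_i(\theta_i')|$. The event $|F_i(\theta_i')|>Y_i$ thus contributes $o(1)$ to the expectation. This proves (11).

**Joining the caps.** We use random ball carving, as in [14]. Fix $i$, and draw independent uniform directions $\omega_1,\omega_2,\dots$. Assign each nonzero $v\in L'$ with $|v|\le TR_0'$ to the first $\omega_j$ within $H\sqrt{\varepsilon'}$ of $\hat v$. Keep $u\in F_i(\omega_j)$ exactly when no earlier direction is within $(H-2T)\sqrt{\varepsilon'}$ of $\hat u$.

If $v$ is assigned to $\omega_j$, then by (10) every step of its path from $F_i(\omega_j)$ is small or kept. Let $q$ be the measure of a cap of radius $(H-2T)\sqrt{\varepsilon'}$. The expected number of kept vectors is at most
$$\sum_{j\ge1}(1-q)^{j-1}\,\mathbb E|F_i|=\frac{\mathbb E|F_i|}q\le(\kappa+o(1))\Big(\frac{H+2T+1}{H-2T}\Big)^{d-1}(R_0')^d.$$
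Fix an outcome that meets this bound and assigns every $v$. Add the $O(T^{-d}(R_0')^d)$ small vectors. Now every vertex of length at most $TR_0'$ is $t'$-reachable.

**Reaching distant vertices.** Theorem II.4(b) supplies a set $E''$ that $(1+\eta\varepsilon')$-spans $L'$ and has $O(T^{-d}\log T)(R_0')^d$ primitives longer than $TR_0'$. The constant depends only on $\eta$ and $L'$. Add these long primitives to our set.

In any path in $E''$, replace each remaining step by its $t'$-path. The resulting stretch is at most $(1+\eta\varepsilon')t'\le1+(1+3\eta)\varepsilon'$ for large $i$. The left side of (9) is therefore at most
$$\kappa\Big(\frac{H+2T+1}{H-2T}\Big)^{d-1}+O(T^{-d}\log T).$$
Letting $H\to\infty$ and then $T\to\infty$ proves (9). ∎

## VI. Conclusions and Future Work

On obstacle-free cubic grids of fixed dimension, no method, including the exact MILP of [1], can improve on the control set of Section IV by more than a constant factor in size or total length. For Euclidean costs in free space, replacing $\mathbb Z^d$ by another fixed lattice does not change even the leading term of the optimal branching factor.

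We have not computed $\kappa_d$, even for $d=2$. Our proof of Theorem V.3 also gives no rate of convergence, so the lattice may still matter at moderate values of $t$. It remains open whether the heuristic of [2] is within a constant factor of optimal on $\mathbb Z^d$.
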